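# CoverTrack: A Gap-Free Framework for Covering Rotating Gradient Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank fine-tuning methods such as GrabLoRA keep the part of each gradient that meets a left or a right subspace. GrabLoRA's coverage theorem bounds the discarded part when the gradient has rank $r$, an eigengap is present, and the noise is small relative to that gap. We ask two questions: Are these hypotheses *needed* for coverage? If not, how well can a tracker *compete* with the best moving pair of subspaces? We introduce CoverTrack, a randomized tracker of rank $2r$. For any bounded, adaptively generated gradient sequence observed with unbiased noise of finite variance, its expected squared coverage error satisfies a dimension-free oracle inequality on every window of training. Against a rank-$r$ pair that is constant on $S$ segments of a window of length $T$, the leading constant is one and the excess is $O(\sqrt{rST\log T})$ at constant noise level. This rate is minimax optimal up to the logarithm. Under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the factor $2$ in the rank is optimal for polynomial-time trackers. We also treat continuous drift, limited memory, and convergence of the stochastic update.

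## 1 Introduction

The dominant directions of a weight gradient move during training, and several low-rank optimizers update their subspaces to follow them. GrabLoRA (Anonymous, 2027) maintains a left projector $\widehat P_t^U$ and a right projector $\widehat P_t^V$. Of the population gradient $G_t$, it retains a core and two strips:

$$\widehat G_t=\widehat P^U_tG_t+G_t\widehat P^V_t-\widehat P^U_tG_t\widehat P^V_t,\qquad G_t-\widehat G_t=(I-\widehat P^U_t)G_t(I-\widehat P^V_t). \tag{1}$$

Its main result (Theorem 5.2 there) reads

$$\frac{\|G_t-\widehat G_t\|_F}{\|G_t\|_F}\le e_t^Ue_t^V,\qquad e_t^U\le\frac{2[\xi_t^U+\bar\kappa_U(e_{t-1}^U+\delta_t^U)]}{\Delta_t^U+\bar\kappa_U}, \tag{2}$$

and likewise for $V$. Here $e$ is the subspace error, $\xi$ the sampling perturbation, $\delta$ the drift, $\Delta$ the eigengap and $\bar\kappa$ a regularization weight. The result assumes that $G_t$ lies in rank-$r$ subspaces, that $\Delta>0$, and that the perturbation is below half the regularized gap.

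However, (2) is silent about full-rank gradients and about weak signals. It also gains nothing from a long run. With constant $\xi,\Delta$ and no drift, its recursion settles at $2\xi/(\Delta-\bar\kappa)$ if $\bar\kappa<\Delta$, and does not contract otherwise. These restrictions come from estimating the singular subspaces first, although (1) asks only for some pair that covers the gradient. This leads to our central question:

*Can an efficient tracker cover arbitrary noisy gradients as well as the best slowly changing pair of subspaces?*

We answer it with **CoverTrack**, which updates each side using the evidence that the other side has not yet covered.

**Roadmap and contributions.**

- **Covering versus tracking.** Principal subspaces of any fixed rank can fail to cover gradients that one rank-one pair covers exactly (Section 3).
- **Framework.** CoverTrack uses one eigendecomposition per side and step, and needs no warm start (Section 4).
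- **Coverage.** We prove an oracle inequality without the low-rank, eigengap and small-perturbation hypotheses. At any fixed batch size, the average excess error tends to zero as the window grows and the drift slows (Theorem 5.2 and Corollary 5.3).
- **Optimality and convergence.** We give statistical and computational lower bounds, and a convergence rate for the stochastic update (Theorems 5.4 and 5.5).

## 2 Related Work

**Low-rank optimizers.** GaLore (Zhao et al., 2024) and SubTrack++ (Rajabi et al., 2025) project gradients on one side. MoFaSGD (Mahdavinia & Mahdavi, 2025) and GrabLoRA use the tangent projection (1). Ori (Luo et al., 2026) has a dynamic regret bound for one drifting subspace. That bound grows with the ambient dimension and adds the observation errors linearly. Ours is two-sided and dimension-free, and it averages out unbiased noise.

**Dynamic subspace tracking.** For a single subspace, much is known: optimal regret (Warmuth & Kuzmin, 2008; Nie et al., 2016), regret on windows (Yuan & Lamperski, 2019), nearly optimal regret in linear memory (arXiv:2612.21107), gap-free streaming rates (Allen-Zhu & Li, 2017; Gu et al., 2026), and minimax rates under drift (Bienstock et al., 2022). There the objective is linear in one projector, and the offline problem is an eigendecomposition. The squared error in (1) is bilinear in two projectors, and Theorem 5.4(b) shows that this creates a computational barrier. We borrow from Warmuth and Kuzmin the idea of sampling a projector with a prescribed mean. Our shrinkage step is modeled on their normalization and on Frequent Directions (Ghashami et al., 2016).

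**Two-sided covers.** The closest statistical work is Tang et al. (2025), who minimize the same residual for independent samples from a static spiked model. Exact covers characterize noncommutative rank (Fortin & Reutenauer, 2004) and can be computed by operator scaling (Gurvits, 2004; Franks et al., 2023). Our log-determinant potential is a Busemann function of the kind used in that literature (Hirai, 2024). Weighting each side by the inverse of the other also appears in the flip-flop algorithm (Dutilleul, 1999), in KL-Shampoo (Lin et al., 2025), and in a low-rank variant of the latter (arXiv:2612.27616). The doubling of the rank parallels the rounding of fractional vertex covers (Hochbaum, 1982). To our knowledge, no earlier efficient algorithm has a regret guarantee for the loss (1).

## 3 Gradient Coverage Without Subspace Identification

For orthogonal projectors $P,Q$, write

$$\operatorname{res}(G;P,Q)=\|(I-P)G(I-Q)\|_F^2 .$$

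A fixed pair with bases $U,V$ covers every matrix $UA+BV^\top$. Such matrices can have rank $2r$, and their singular subspaces can turn by a right angle at every step. So a good cover may stand still while the drifts in (2) equal one.

Averaging out noise requires pooling evidence over many steps. The next example shows that the usual pooled criteria can miss a cover, even with extra rank. Criterion (b) is the data term of GrabLoRA's objective.

**Proposition 3.1 (Principal subspaces need not cover).** *For every $k\ge1$ there is a random rank-one matrix $G$ of unit norm that one fixed rank-one pair covers exactly, yet $\mathbb E\operatorname{res}(G;P,Q)\ge 1/(4k+2)$ whenever the rank-$k$ projectors $P,Q$*

*(a) project onto leading eigenspaces of $\mathbb EGG^\top$ and $\mathbb EG^\top G$, or*

*(b) minimize $\mathbb E\|G-PGQ\|_F^2$.*

The proof is in Appendix B.1.

## 4 Method

For $p\times q$ gradients, CoverTrack keeps positive definite matrices $L_t\in\mathbb R^{p\times p}$ and $R_t\in\mathbb R^{q\times q}$. A large eigenvalue marks a direction that is almost certainly covered. Both matrices lie in the set

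$$\mathcal K=\{L:\ I\preceq L\preceq\Lambda I,\ \ \operatorname{tr}(I-L^{-2})\le2r,\ \ \operatorname{rank}(L-I)\le m\}$$

of the appropriate dimension. The cap $\Lambda\ge1$ lets the tracker forget. The memory parameter is an integer $m\ge2r$, or $m=\infty$. For finite $m$, the state carried between steps has $O(m(p+q))$ entries. Write $\operatorname{sym}(M)=(M+M^\top)/2$.

**Algorithm 1: CoverTrack**

**Require:** rank $r$, step size $\eta>0$, cap $\Lambda$, memory $m$. Set $L_1=I$ and $R_1=I$. For $t=1,2,\dots$:

1. Independently draw $\widehat P_t^U=\operatorname{Sample}(L_t)$ and $\widehat P_t^V=\operatorname{Sample}(R_t)$.
2. Receive two gradient estimates $Y_t,Y_t'$, for example from two halves of a batch.
3. Form $H_t^U=\operatorname{sym}(Y_tR_t^{-1}Y_t'^\top)$ and $H_t^V=\operatorname{sym}(Y_t^\top L_t^{-1}Y_t')$.
4. Update
$$L_{t+1}=\operatorname{Shrink}\big(L_t+\eta H_t^U+\eta^2H_t^UL_t^{-1}H_t^U\big),$$
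$$R_{t+1}=\operatorname{Shrink}\big(R_t+\eta H_t^V+\eta^2H_t^VR_t^{-1}H_t^V\big).$$

**Complementary evidence.** GrabLoRA updates the left side with $Y\widehat P^VY^\top$, which favors what the right side already covers. We use the soft complement $R_t^{-1}$ in place of $\widehat P^V$. Multiplying two independent estimates removes the noise bias. The quadratic term keeps the state positive definite under unbounded noise.

**Sampling and shrinkage.** $\operatorname{Sample}(L)$ returns a projector of rank at most $2r$ with mean $I-L^{-2}$. $\operatorname{Shrink}$ clips and rescales eigenvalues until the matrix lies in $\mathcal K$. Appendix A defines both routines.

## 5 Theory

We first bound the coverage error, then show in what sense the bound is optimal, and finally apply it to training. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ for a filtration $(\mathcal F_t)$.

**Assumption 5.1 (Model assumption).** The matrix $G_t$ is $\mathcal F_t$-measurable and $\|G_t\|_F\le1$. The estimates are $Y_t=G_t+E_t$ and $Y_t'=G_t+E_t'$. Given $\mathcal F_t$, the errors $E_t,E_t'$ are independent and identically distributed with mean zero, and

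$$\mathbb E_t\|E_t\|_F^2\le\sigma^2,\qquad \|\mathbb E_tE_tE_t^\top\|_F\le\omega,\qquad\|\mathbb E_tE_t^\top E_t\|_F\le\omega .$$

The random draws in step 1 are independent of $(\mathcal F_t,E_t,E_t')$. These draws and the estimates are $\mathcal F_{t+1}$-measurable.

Thus $G_t$ may depend on the whole history of the tracker. We take $\omega\le\sigma^2$, which loses no generality. For isotropic noise one can take $\omega=\sigma^2/\sqrt{\min(p,q)}$.

**Notation.** Fix any window $\mathcal T=\{t_0+1,\dots,t_0+T\}$. A *comparator* is a sequence of $\mathcal F_t$-measurable rank-$r$ projectors $(P_t^U,P_t^V)_{t\in\mathcal T}$. Examples include the leading singular subspaces of $G_t$ and, when the sequence $(G_t)$ is fixed in advance, the best pairs in hindsight. The drifts are $\delta_t^U=\|P_t^U-P_{t-1}^U\|_2$ and $\delta_t^V=\|P_t^V-P_{t-1}^V\|_2$. Put

$$\mathrm{Err}=\mathbb E\sum_{t\in\mathcal T}\|G_t-\widehat G_t\|_F^2,\qquad \mathrm{Err}^*=\mathbb E\sum_{t\in\mathcal T}\operatorname{res}(G_t;P_t^U,P_t^V),$$

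$$\mathcal D=\mathbb E\sum_{t=t_0+2}^{t_0+T}\Big[\log\big(1+\sqrt{2\Lambda}\,\delta_t^U\big)+\log\big(1+\sqrt{2\Lambda}\,\delta_t^V\big)\Big].$$

Let $\epsilon=2r/(m+1)$, so that $\epsilon=0$ when $m=\infty$.

**Theorem 5.2 (Coverage).** *Under Assumption 5.1, for every window and every comparator, CoverTrack satisfies*

$$(1-\epsilon-9\eta)\,\mathrm{Err}\le\mathrm{Err}^*+\frac{2r(3\log\Lambda+\mathcal D)}{\eta}+T\left(9\eta\omega^2+\frac{2(1+\sigma^2)}{\Lambda}+\frac{\epsilon\sigma^2}{2}\right).$$

**Corollary 5.3 (Rates).** *Let $m=\infty$.*

*(a) **Switching.** Suppose the comparator changes at most $S-1$ times in the window. Let $v\ge\mathrm{Err}^*+\omega^2T$; the choice $v=(1+\omega^2)T$ is always valid. Set $\Lambda=4(1+\sigma^2)T$, $C=6rS\log\Lambda$ and $\eta=\min\{\frac1{18},\frac13\sqrt{C/v}\}$. Then*

$$\mathrm{Err}\le\mathrm{Err}^*+12\sqrt{Cv}+37C .$$

*(b) **Continuous drift.** Suppose $\frac rT\big(1+\mathbb E\sum_t(\delta_t^U+\delta_t^V)\big)\le\rho\le1$. With $\Lambda=\rho^{-2/5}$ and $\eta=\rho^{2/5}/(18(1+\sigma^2))$,*

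$$\mathrm{Err}\le\mathrm{Err}^*+221(1+\sigma^2)\rho^{2/5}\,T .$$

*(c) **GrabLoRA's model.** Suppose $G_t=P_t^UG_tP_t^V$, with $\delta_t^U\le\delta^U$ and $\delta_t^V\le\delta^V$. For each $T$ there are parameters $\eta,\Lambda$ such that, with $C=6r\log(4(1+\sigma^2)T)$, every window of length $T$ satisfies*

$$\frac{\mathrm{Err}}{T}\le 2T^4(\delta^U\delta^V)^2+12\,\omega\sqrt{\frac CT}+\frac{73C}{T}.$$

Appendix B.2 contains the proofs. The idea is that any gradient mass covered by the comparator and missed by the tracker moves the state toward the comparator on at least one side. No eigengap or initial error enters. Part (c) keeps the product of left and right drifts seen in (2). With $T$ chosen suitably, it tends to zero with $\delta^U\delta^V$ at every noise level.

For the lower bounds, a *rank-$k$ tracker* is any randomized rule that outputs two projectors of rank at most $k$ from $(Y_s,Y_s')_{s\le t}$. Like GrabLoRA, it may look at the current batch.

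**Theorem 5.4 (Optimality).**

*(a) Let $p=q=4r$, $rS\le T$ and $0<\omega\le\sigma^2$. There is a process satisfying Assumption 5.1, with $\mathrm{Err}^*=0$ for a comparator that changes at most $S-1$ times, on which every rank-$2r$ tracker has*

$$\mathrm{Err}\ge\tfrac1{384}\min\{T,\ \omega\sqrt{rST}\}.$$

*(b) Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\gamma\in(0,1]$ and $c>0$. Consider $n\times n$ instances with $\sigma=\omega=1$ that have a constant comparator with $\mathrm{Err}^*=0$, where $r$ is part of the input. No tracker of rank $(2-\gamma)r$ running in time $\operatorname{poly}(n,T)$ achieves $\mathrm{Err}\le\operatorname{poly}(n)\,T^{1-c}$ on all such instances.*

See Appendix B.3 for the proof. Since $\mathrm{Err}\le T$ always holds, Corollary 5.3(a) is minimax optimal within a factor $O(\sqrt{\log\Lambda})$ for $\omega\ge1$. When $\mathrm{Err}^*=0$, it is optimal within $O(\log\Lambda)$ for all $\omega\ge\sqrt{rS/T}$.

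**Theorem 5.5 (Convergence).** *Let $\mathcal L$ be $\beta$-smooth and bounded below, and let $G_t=-\nabla\mathcal L(W_t)$ satisfy Assumption 5.1. From a fixed $W_1$, update*

$$W_{t+1}=W_t+\alpha\big[Y_t-(I-\widehat P_t^U)Y_t(I-\widehat P_t^V)\big],\qquad 0<\alpha\le1/\beta .$$

*Suppose a comparator with at most $S-1$ changes has $\mathrm{Err}^*\le\vartheta\,\mathbb E\sum_{t\le T}\|G_t\|_F^2$, where $\vartheta<1$. With the parameters of Corollary 5.3(a) and $v=(1+\omega^2)T$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(W_t)\|_F^2\le\frac1{1-\vartheta}\left[\frac{2(\mathcal L(W_1)-\inf\mathcal L)}{\alpha T}+\alpha\beta\sigma^2+12\sqrt{\frac{(1+\omega^2)C}{T}}+\frac{37C}{T}\right].$$

This is proved in Appendix B.4. For fixed $S$, taking $\alpha\asymp T^{-1/2}$ gives the rate $\widetilde O(T^{-1/2})$. GrabLoRA's convergence result uses exact population gradients and assumes that its tracking errors stay bounded away from one. Here the update is stochastic, and a good cover only has to exist.

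## 6 Discussion

Coverage does not require identifiable subspaces. A tracker of rank $2r$ competes with every slowly changing rank-$r$ pair at any finite noise level.

**Relation to the per-step bound.** Theorem 5.2 concerns a new tracker and controls the expected error summed over a window. When the signal is strong and the hypotheses of (2) hold, that per-step bound can be smaller. The two guarantees can be combined, because enlarging either subspace never increases the residual. Adjoining GrabLoRA's subspaces to ours gives a pair of rank at most $3r$ that obeys Theorem 5.2 and is at least as accurate as GrabLoRA at every step on the same stream.

**Limitations and future work.** We do not claim that the exponent $2/5$ in Corollary 5.3(b) is optimal. The leading constant one uses $m=\infty$, and hence $O(p^2+q^2)$ memory; finite $m$ costs the two $\epsilon$ terms in Theorem 5.2. The tuning uses bounds on the noise and the drift. We have not evaluated the method experimentally.

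## A Detailed Algorithm

### A.1 Sampling a projector

Let $L=\sum_il_iu_iu_i^\top\in\mathcal K$. The numbers $1-l_i^{-2}$ lie in $[0,1)$ and sum to at most $2r$. Place half-open intervals of these lengths consecutively in $[0,2r)$. Draw $\zeta$ uniformly from $[0,1)$, and select $i$ if its interval meets $\{\zeta,\zeta+1,\dots,\zeta+2r-1\}$. This is systematic sampling (Madow, 1949).

At most $2r$ indices are selected, and $i$ is selected with probability $1-l_i^{-2}$. Return the sum $\widehat P$ of the selected $u_iu_i^\top$. Then

$$\mathbb E[I-\widehat P]=L^{-2}. \tag{A.1}$$

### A.2 Shrinking the state

Given $\widetilde L\succ0$, keep its eigenvectors and change its eigenvalues in three stages.

1. Raise every eigenvalue below $1$ to $1$.
2. Lower every eigenvalue above $\Lambda$ to $\Lambda$. Call the resulting eigenvalues $\bar l_i$.
3. Let $L(u)$ have eigenvalues $\max\{1,e^{-u}\bar l_i\}$. Return $L(u^*)$, where $u^*$ is the least $u\ge0$ with $L(u)\in\mathcal K$.

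The least value exists. Indeed, $\operatorname{tr}(I-L(u)^{-2})$ and $\operatorname{rank}(L(u)-I)$ are nonincreasing and right-continuous in $u$, and $L(\log\Lambda)=I$.

## B Proof

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_*$ for the nuclear norm. For symmetric $Z$, the matrix $Z_-\succeq0$ is its negative part.

### B.1 Principal subspaces

*Proof of Proposition 3.1.* Work in dimension $2k+1$. Let $G=e_ie_1^\top$ with probability $2/(2k+1)$ for each $2\le i\le k+1$. Let $G=e_1e_j^\top$ with probability $1/(2k(2k+1))$ for each $2\le j\le2k+1$. The pair $(e_1e_1^\top,e_1e_1^\top)$ covers every outcome.

If $P_{11}=0$, then

$$\mathbb E\operatorname{res}(G;P,Q)\ge\frac{\sum_{j\ge2}(1-Q_{jj})}{2k(2k+1)}\ge\frac1{4k+2}.$$

In case (a), $\mathbb EGG^\top$ is proportional to $\operatorname{diag}(1,2,\dots,2,0,\dots,0)$ with $k$ twos, so $P_{11}=0$. In case (b), the pair maximizes

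$$(2k+1)\,\mathbb E\|PGQ\|_F^2=2Q_{11}\sum_{i=2}^{k+1}P_{ii}+\frac{P_{11}}{2k}\sum_{j\ge2}Q_{jj}\le2(k-P_{11})+\frac{P_{11}}2 .$$

The value $2k$ is attainable, so again $P_{11}=0$. ∎

### B.2 Coverage

**Definition B.1 (Potential).** For $l>0$, let

$$x(l)=\frac\epsilon2+\frac{1-\epsilon}2(1-l^{-2}),\qquad\theta(l)=\int_1^l\frac{x(s)}{s}\,ds=\frac12\log l+\frac{1-\epsilon}4(l^{-2}-1).$$

The function $x$ is increasing, and $x(1)=\epsilon/2$. For $L\succ0$ and a rank-$r$ projector $P=UU^\top$ with $U^\top U=I$, define

$$\Psi(L,P)=\log\det(U^\top L^{-1}U)+\operatorname{tr}\theta(L).$$

This does not depend on the choice of $U$. Let $P_L$ be the orthogonal projector onto the range of $L^{-1/2}U$.

The first lemma is the only one that involves both sides.

**Lemma B.2 (Covering inequality).** *Let $L,R\succeq I$, $A=L^{-1}$, $B=R^{-1}$ and $K=A^{1/2}GB^{1/2}$. For all rank-$r$ projectors $P,Q$,*

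$$\langle x(L)-P_L,KK^\top\rangle+\langle x(R)-Q_R,K^\top K\rangle\le\operatorname{res}(G;P,Q)-(1-\epsilon)\|AGB\|_F^2 .$$

*Proof.* Write $G=PG+(I-P)GQ+N$, where $N=(I-P)G(I-Q)$. We have $(I-P_L)A^{1/2}P=0$ and $QB^{1/2}(I-Q_R)=0$. Hence

$$(I-P_L)K(I-Q_R)=(I-P_L)A^{1/2}NB^{1/2}(I-Q_R).$$

Since $A,B\preceq I$, this matrix has Frobenius norm at most $\|N\|_F$. The matrices $P_LK$, $(I-P_L)KQ_R$ and $(I-P_L)K(I-Q_R)$ are mutually orthogonal and sum to $K$. Therefore

$$\|K\|_F^2\le\langle P_L,KK^\top\rangle+\langle Q_R,K^\top K\rangle+\|N\|_F^2. \tag{B.1}$$

Next, $x(L)=\frac12(I-(1-\epsilon)A^2)$, and likewise for $R$. Thus

$$\langle x(L),KK^\top\rangle+\langle x(R),K^\top K\rangle=\|K\|_F^2-\frac{1-\epsilon}2\big(\|AK\|_F^2+\|KB\|_F^2\big).$$

Finally,

$$\tfrac12\big(\|AK\|_F^2+\|KB\|_F^2\big)\ge\langle AK,KB\rangle=\|A^{1/2}KB^{1/2}\|_F^2=\|AGB\|_F^2 .$$

Combining these two displays with (B.1) proves the claim. ∎

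**Lemma B.3 (Range and drift).** *For $L\in\mathcal K$ and rank-$r$ projectors $P,P'$ with $\delta=\|P-P'\|_2$,*

$$-r\log\Lambda\le\Psi(L,P)\le2r\log\Lambda,\qquad\Psi(L,P')-\Psi(L,P)\le2r\log(1+\sqrt{2\Lambda}\,\delta).$$

*Proof.* The log-determinant lies in $[-r\log\Lambda,0]$. Since $x$ is increasing and $\epsilon\operatorname{rank}(L-I)\le2r$,

$$0\le\operatorname{tr}\theta(L)\le\log\Lambda\sum_{l_i>1}x(l_i)=\log\Lambda\left[\frac\epsilon2\operatorname{rank}(L-I)+\frac{1-\epsilon}2\operatorname{tr}(I-L^{-2})\right]\le2r\log\Lambda .$$

For the second claim, choose bases $U,U'$ of principal vectors. If $\phi$ is the largest principal angle, then $\|U'-U\|_2=2\sin(\phi/2)\le\sqrt2\sin\phi=\sqrt2\,\delta$. For every $y\in\mathbb R^r$,

$$\|L^{-1/2}U'y\|\le\|L^{-1/2}Uy\|+\sqrt2\,\delta\|y\|\le(1+\sqrt{2\Lambda}\,\delta)\|L^{-1/2}Uy\| .$$

So $U'^\top L^{-1}U'\preceq(1+\sqrt{2\Lambda}\,\delta)^2U^\top L^{-1}U$. Take log-determinants. ∎

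In the next two lemmas, $L\in\mathcal K$, $H$ is any symmetric matrix, and

$$Z=\eta L^{-1/2}HL^{-1/2},\qquad\widetilde L=L+\eta H+\eta^2HL^{-1}H=L^{1/2}f(Z)L^{1/2},$$

where $f(z)=1+z+z^2\ge3/4$. Put $h=1/f$. For all real $z$ we have $f(z)\ge3z$ and $f(z)\ge|1+z|$. Also

$$h(z)-1=-z+\frac{z^3}{f(z)}=-\frac{z(1+z)}{f(z)} .$$

These facts give

$$h(z)-1\le-z+\tfrac13z^2,\qquad|h(z)-1|\le|z|,\qquad h(z)^2\le1-2z+\tfrac53z^2. \tag{B.2}$$

The third inequality follows from the first two and $h^2=1+2(h-1)+(h-1)^2$.

**Lemma B.4 (Evidence step).** $\Psi(\widetilde L,P)-\Psi(L,P)\le\langle x(L)-P_L,Z\rangle+\frac54\|Z\|_F^2$.

*Proof.* Let $A=L^{-1}$ and $M=h(Z)$, so $\widetilde L^{-1}=A^{1/2}MA^{1/2}$. The matrix $O=A^{1/2}U(U^\top AU)^{-1/2}$ has orthonormal columns, and $OO^\top=P_L$. The first term of $\Psi$ changes by

$$\log\det(O^\top MO)\le\langle P_L,M-I\rangle\le-\langle P_L,Z\rangle+\tfrac13\|Z\|_F^2 .$$

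The term $\frac12\log\det L$ in $\operatorname{tr}\theta(L)$ changes by

$$\tfrac12\log\det f(Z)\le\tfrac12\operatorname{tr}Z+\tfrac12\|Z\|_F^2 .$$

By Cauchy–Schwarz, $\operatorname{tr}\widetilde L^{-2}=\operatorname{tr}(AMAM)\le\|AM\|_F^2=\langle A^2,M^2\rangle$. Using (B.2) and $A\preceq I$, we get

$$\frac{1-\epsilon}4\big(\operatorname{tr}\widetilde L^{-2}-\operatorname{tr}L^{-2}\big)\le-\frac{1-\epsilon}2\langle A^2,Z\rangle+\tfrac5{12}\|Z\|_F^2 .$$

Add the three bounds. ∎

**Lemma B.5 (Shrinkage step).**

$$\Psi(\operatorname{Shrink}(\widetilde L),P)-\Psi(\widetilde L,P)\le\frac\epsilon2\operatorname{tr}Z_-+\frac\eta\Lambda\|H\|_*+\|Z\|_F^2 .$$

*Proof.* We follow the stages of Appendix A.2. Let $\tilde l_i$ and $z_i$ be the eigenvalues of $\widetilde L$ and $Z$.

*Stage 1.* The inverse decreases in the Loewner order, so the first term of $\Psi$ does not increase. Since $x\le\epsilon/2$ on $(0,1]$, the second term increases by at most $\frac\epsilon2\sum_i\log_+(1/\tilde l_i)$. The matrix $\widetilde L$ has the same eigenvalues as $f(Z)^{1/2}Lf(Z)^{1/2}\succeq f(Z)$. By monotonicity of eigenvalues,

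$$\sum_i\log_+(1/\tilde l_i)\le\sum_i\log_+h(z_i)\le\sum_i(h(z_i)-1)_+\le\operatorname{tr}Z_- .$$

The last step uses (B.2) and $h\le1$ on $[0,\infty)$.

*Stage 2.* The second term of $\Psi$ does not increase. Let $A_1\preceq A_2$ be the inverses before and after this stage, and put $M'=A_1^{-1/2}A_2A_1^{-1/2}\succeq I$. As in Lemma B.4, the first term changes by $\log\det(O^\top M'O)$ for some $O$ with orthonormal columns. By interlacing, this is at most

$$\log\det M'=\sum_i\log_+(\tilde l_i/\Lambda)\le\frac1\Lambda\sum_i(\tilde l_i-\Lambda)_+ .$$

Let $F$ project onto the eigenvectors of $\widetilde L$ with eigenvalue above $\Lambda$. Since $L\preceq\Lambda I$,

$$\sum_i(\tilde l_i-\Lambda)_+=\langle F,\widetilde L-\Lambda I\rangle\le\langle F,\ \eta H+L^{1/2}Z^2L^{1/2}\rangle\le\eta\|H\|_*+\Lambda\|Z\|_F^2 .$$

*Stage 3.* We have $L(u^*)^{-1}\preceq e^{u^*}L(0)^{-1}$, so the first term increases by at most $ru^*$. The function $\operatorname{tr}\theta(L(u))$ is continuous, and outside finitely many points

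$$-\frac{d}{du}\operatorname{tr}\theta(L(u))=\frac\epsilon2\operatorname{rank}(L(u)-I)+\frac{1-\epsilon}2\operatorname{tr}(I-L(u)^{-2}).$$

For $u<u^*$, the rank constraint or the trace constraint fails. If the rank is at least $m+1$, the first summand is at least $r$. If the trace exceeds $2r$, then so does the rank, and the sum is at least $\epsilon r+(1-\epsilon)r=r$. Hence the second term of $\Psi$ decreases by at least $ru^*$, and this stage does not increase $\Psi$. ∎

*Proof of Theorem 5.2.* Fix $t$. Put $A=L_t^{-1}$, $B=R_t^{-1}$, $K=A^{1/2}G_tB^{1/2}$ and $\ell_t=\|AG_tB\|_F^2$. All of these are $\mathcal F_t$-measurable. The two projectors are sampled independently, so (1) and (A.1) give

$$\mathbb E_t\|G_t-\widehat G_t\|_F^2=\mathbb E_t\operatorname{tr}\big[(I-\widehat P_t^U)G_t(I-\widehat P_t^V)G_t^\top\big]=\operatorname{tr}(A^2G_tB^2G_t^\top)=\ell_t. \tag{B.3}$$

Let $K_1=A^{1/2}Y_tB^{1/2}$ and $K_2=A^{1/2}Y_t'B^{1/2}$. For the left update, $Z=\eta\operatorname{sym}(K_1K_2^\top)$. Conditional independence gives

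$$\mathbb E_tZ=\eta KK^\top,\qquad\mathbb E_t\|Z\|_F^2\le\eta^2\,\mathbb E_t\langle K_1^\top K_1,K_2^\top K_2\rangle=\eta^2\|\mathbb E_tK_1^\top K_1\|_F^2 .$$

Here $\mathbb E_tK_1^\top K_1=K^\top K+B^{1/2}\mathbb E_t[E_t^\top AE_t]B^{1/2}$. The first summand has Frobenius norm at most $\|K\|_F^2=\langle G_t,AG_tB\rangle\le\sqrt{\ell_t}$. The second has norm at most $\omega$, because $B\preceq I$ and $0\preceq\mathbb E_t[E_t^\top AE_t]\preceq\mathbb E_t[E_t^\top E_t]$. Thus

$$\mathbb E_t\|Z\|_F^2\le2\eta^2(\ell_t+\omega^2).$$

By polarization, $Z\succeq-\frac\eta4(K_1-K_2)(K_1-K_2)^\top$, so $\mathbb E_t\operatorname{tr}Z_-\le\eta\sigma^2/2$. Also

$$\mathbb E_t\|H_t^U\|_*\le\mathbb E_t\big[\|Y_t\|_F\|Y_t'\|_F\big]\le1+\sigma^2 .$$

The same estimates hold for the right update after transposition.

Define

$$\Psi_t=\Psi(L_t,P_t^U)+\Psi(R_t,P_t^V),\qquad\Psi_t^+=\Psi(L_{t+1},P_t^U)+\Psi(R_{t+1},P_t^V).$$

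Add Lemmas B.4 and B.5 for both sides and take conditional expectations. The comparator is $\mathcal F_t$-measurable, so Lemma B.2 bounds the linear terms. The quadratic terms total at most $2\cdot\frac94\cdot2\eta^2(\ell_t+\omega^2)$. We obtain

$$\frac{\mathbb E_t\Psi_t^+-\Psi_t}{\eta}\le\operatorname{res}(G_t;P_t^U,P_t^V)-(1-\epsilon-9\eta)\ell_t+9\eta\omega^2+\frac{2(1+\sigma^2)}\Lambda+\frac{\epsilon\sigma^2}2. \tag{B.4}$$

By Lemma B.3,

$$\mathbb E\sum_{t\in\mathcal T}(\Psi_t-\Psi_t^+)=\mathbb E\Big[\Psi_{t_0+1}-\Psi_{t_0+T}^++\sum_{t=t_0+2}^{t_0+T}(\Psi_t-\Psi_{t-1}^+)\Big]\le6r\log\Lambda+2r\mathcal D .$$

Sum (B.4) over the window, take expectations, and use (B.3). ∎

*Proof of Corollary 5.3.* For $\eta\le1/18$ we have $(1-9\eta)^{-1}\le1+18\eta\le2$. Put $C_0=2r(3\log\Lambda+\mathcal D)$. Theorem 5.2 with $\epsilon=0$ gives

$$\mathrm{Err}-\mathrm{Err}^*\le18\eta(\mathrm{Err}^*+\omega^2T)+\frac{2C_0}\eta+\frac{4(1+\sigma^2)T}\Lambda. \tag{B.5}$$

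(a) Since $\Lambda\ge4$, we have $1+\sqrt{2\Lambda}\le\Lambda$. So $\mathcal D\le2(S-1)\log\Lambda$ and $C_0\le C$. The three terms of (B.5) are at most $6\sqrt{Cv}$, $\ 36C+6\sqrt{Cv}$, and $1\le C$.

(b) The bounds $\log\Lambda\le\sqrt\Lambda$ and $\log(1+y)\le y$ give $C_0\le6\sqrt\Lambda\,\rho T$. Also $\mathrm{Err}^*+\omega^2T\le(1+\sigma^2)^2T$. The three terms of (B.5) are at most $1$, $216$ and $4$ times $(1+\sigma^2)\rho^{2/5}T$.

(c) Use the constant comparator $(P,Q)=(P_{t_0+1}^U,P_{t_0+1}^V)$. For $t\in\mathcal T$,

$$\|(I-P)G_t(I-Q)\|_F\le\|(I-P)P_t^U\|_2\,\|P_t^V(I-Q)\|_2\le T^2\delta^U\delta^V .$$

So $\mathrm{Err}^*\le bT$ with $b=T^4(\delta^U\delta^V)^2$. Apply (a) with $S=1$ and $v=(b+\omega^2)T$, and use $12\sqrt{bC/T}\le b+36C/T$. ∎

### B.3 Optimality

For a given tracker, let $(\bar P_t,\bar Q_t)$ be the pair it would output at step $t$ if $Y_t=Y_t'=0$. This pair depends only on earlier observations and on the tracker's own randomness.

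*Proof of Theorem 5.4(a).* Let $w=\lceil T/S\rceil$, so $r\le w\le2T/S$. Divide time into at most $S$ segments of length at most $w$. Set

$$\pi=\tfrac12\sqrt{r/w}\le\tfrac12,\qquad a^2=\min\{1,\pi\omega/4\}.$$

Divide the $4r$ rows into $r$ groups of four. For each segment and each group $g$, independently choose a uniform hidden row $i_g$ in that group.

At step $t$, independently draw a uniform group $g_t$, column $j_t$ and sign $s_t$, and put $G_t=as_te_{i_{g_t}}e_{j_t}^\top$. The hidden rows and these draws belong to $\mathcal F_t$ but are not shown to the tracker. The span of the $r$ hidden rows covers the whole segment, so $\mathrm{Err}^*=0$.

Let $Y_t=(a/\pi)\chi_tz_te_{j_t}^\top$, where $\chi_t$ is an independent Bernoulli$(\pi)$ variable. The vector $z_t$ is supported on group $g_t$. It equals $s_t$ in the hidden row and has independent uniform signs in the other three rows. Let $Y_t'$ be a conditionally independent copy, with Bernoulli variable $\chi_t'$. Then $\mathbb E_tY_t=G_t$ and $\mathbb E_t\|E_t\|_F^2\le4a^2/\pi\le\omega$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so Assumption 5.1 holds.

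Fix $t$ and condition on $(g_u,j_u,\chi_u,\chi_u')_{u<t}$. Call a group *exposed* if it was drawn at an earlier step $u$ of the current segment with $\chi_u=\chi_u'=1$. At a step where exactly one Bernoulli variable equals one, the observed sign vector is uniform on $\{\pm1\}^4$ whatever the hidden row, because $s_u$ is uniform. Given the hidden rows, different steps are independent. Hence the hidden row of an unexposed group is conditionally uniform and independent of $\bar P_t$.

The number $N$ of unexposed groups satisfies $\mathbb EN\ge r-w\pi^2=3r/4$. Since $\operatorname{tr}\bar P_t\le2r$,

$$\mathbb E\,\frac1r\sum_g(I-\bar P_t)_{i_gi_g}\ge\frac{4\,\mathbb EN-2r}{4r}\ge\frac14 .$$

The variables $g_t,j_t,\chi_t,\chi_t'$ are mutually independent, and independent of the past and of the hidden rows. The average of $(I-\bar Q_t)_{jj}$ over $j$ is always at least $1/2$. The current batch vanishes with probability $(1-\pi)^2\ge1/4$. Therefore $\mathbb E\|G_t-\widehat G_t\|_F^2\ge a^2/32$. Finally $\pi\omega/4\ge\frac{\omega}{12}\sqrt{rS/T}$, and summing over $t$ proves the claim. ∎

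Part (b) uses the following consequence of the Small Set Expansion Hypothesis of Raghavendra & Steurer (2010).

**Lemma B.6 (Manurangsi, 2018; Lemma 9 of the arXiv version).** *Assume the Small Set Expansion Hypothesis. For every $\delta>0$, given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish the case where it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$ from the case where it contains no $K_{\delta n,\delta n}$.*

*Proof of Theorem 5.4(b).* Suppose such a tracker exists. Take $\delta=\gamma/6$ and a graph from Lemma B.6. Set

$$r=n-\lceil(1/2-\delta)n\rceil,\qquad k=\lfloor(2-\gamma)r\rfloor\le(1-\delta)n .$$

If the graph is complete, accept. Otherwise run the tracker on $G_t=e_ie_j^\top$, where $(i,j)$ is a fresh uniform non-edge at each step. Let each of $Y_t,Y_t'$ independently equal $0$ or $2G_t$ with probability $1/2$. Then Assumption 5.1 holds with $\sigma=\omega=1$.

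At each step, compute $(\bar P_t,\bar Q_t)$ by running a copy of the tracker on a zero batch, and form

$$\mathcal I_t=\{i:(I-\bar P_t)_{ii}\ge\tfrac1{2n}\},\qquad\mathcal J_t=\{j:(I-\bar Q_t)_{jj}\ge\tfrac1{2n}\}.$$

We have $n-k\le\operatorname{tr}(I-\bar P_t)\le|\mathcal I_t|+\frac12$. By integrality, $|\mathcal I_t|\ge n-k\ge\delta n$, and the same holds for $\mathcal J_t$. Accept if $\mathcal I_t\times\mathcal J_t$ is a biclique for some $t\le T$. In the second case of Lemma B.6, this never happens.

In the first case, choose a biclique with $n-r$ vertices on each side. Every non-edge has an endpoint outside it. The coordinate subspaces of the remaining vertices therefore form a constant rank-$r$ comparator with $\mathrm{Err}^*=0$.

Let $F_t$ be the average of $(I-\bar P_t)_{ii}(I-\bar Q_t)_{jj}$ over the non-edges $(i,j)$. The batch vanishes with probability $1/4$, independently of $G_t$ and of the past, so $\mathbb E\sum_tF_t\le4\,\mathrm{Err}$. If we reject, every $\mathcal I_t\times\mathcal J_t$ contains a non-edge, and $\sum_tF_t\ge T/(4n^4)$. By Markov's inequality, we reject with probability at most $16n^4\operatorname{poly}(n)T^{-c}$. This is below $1/3$ for some $T$ polynomial in $n$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction. ∎

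### B.4 Convergence

*Proof of Theorem 5.5.* The map $\Pi_t(Y)=Y-(I-\widehat P_t^U)Y(I-\widehat P_t^V)$ is an orthogonal projection in the Frobenius inner product, and $\Pi_t(G_t)=\widehat G_t$. Given $\mathcal F_t$, it is independent of $E_t$. Smoothness and $\alpha\beta\le1$ give

$$\mathbb E[\mathcal L(W_{t+1})\mid\mathcal F_t,\Pi_t]\le\mathcal L(W_t)-\alpha\|\widehat G_t\|_F^2+\frac{\beta\alpha^2}2\big(\|\widehat G_t\|_F^2+\sigma^2\big)\le\mathcal L(W_t)-\frac\alpha2\|\widehat G_t\|_F^2+\frac{\beta\alpha^2\sigma^2}2 .$$

Summing over $t$ yields

$$\mathbb E\sum_{t\le T}\|\widehat G_t\|_F^2\le\frac{2(\mathcal L(W_1)-\inf\mathcal L)}\alpha+\alpha\beta\sigma^2T .$$

By orthogonality, $\|G_t\|_F^2=\|\widehat G_t\|_F^2+\|G_t-\widehat G_t\|_F^2$. Corollary 5.3(a) gives

$$\mathrm{Err}\le\vartheta\,\mathbb E\sum_{t\le T}\|G_t\|_F^2+12\sqrt{(1+\omega^2)CT}+37C .$$

Add the last two displays, rearrange, and divide by $(1-\vartheta)T$. ∎
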